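\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\renewcommand{\top}{{\mathrm{T}}}
\newenvironment{pf}{\par\noindent{\bf Proof}: }{\hfill\rule{4pt}{8pt}\par\bigskip}

\begin{document}

\title{A short proof of output consensus for passive agents with radially unbounded storage and unknown control directions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\noindent\bf Abstract}: This note gives a short proof of Tang's theorem that a Nussbaum-type protocol brings passive agents with unknown control directions to output consensus over a connected undirected graph. Each adaptive gain is confined between two values that it cannot take, and LaSalle's principle is then applied to the sum of the gains. Consensus follows if the storage functions are radially unbounded and, more generally, whenever the agents' states stay bounded. The original proof uses such a condition tacitly, and a counterexample shows that it cannot be dropped. Under the same condition, the argument covers strongly connected digraphs, and regulation to a zero-output leader that has a directed path to every follower.

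\section{Introduction}

Consensus is a basic task in the control of multi-agent systems: agents that communicate only with their neighbors must come to agree on some quantity (\cite{olfati}). For nonlinear agents, passivity is a natural tool. Diffusive coupling synchronizes the outputs of passive systems, and the sum of the storage functions serves as a Lyapunov function (\cite{chopraspong,chopra}). This argument needs the sign with which each input acts, that is, the control direction.

For a single plant, an unknown direction can be handled by the oscillating gain of Nussbaum \cite{nussbaum}; see also \cite{willems,yejiang}. Interconnected plants were treated in \cite{ye}, with one such gain and one Lyapunov function for each subsystem. Consensus of integrator-type agents was obtained in \cite{chen} when the unknown signs agree, and in \cite{peng} for single integrators with arbitrary signs. Tang \cite{tang} then extended the latter result to heterogeneous passive agents. His Theorem~1 is the subject of this note.

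The proof in \cite{tang} has two steps. The first bounds the adaptive gains by two nested arguments by contradiction, along a sequence of crossing times chosen according to the control direction. The second differentiates the sum of the gains twice, checks uniform continuity and integrability, and applies Barbalat's lemma and a result on the graph Laplacian. We know of no other proof of this theorem. Later works such as \cite{psillakisPI,wang} study different protocols for first- and second-order agents, and they too combine a boundedness lemma with a Barbalat-type argument.

We keep the protocol of \cite{tang} and its two basic computations, and shorten the way from them to the conclusion. The contributions are the following.
\begin{itemize}
\item We prove the theorem directly. The gains are bounded by the intermediate value theorem, and consensus is read off from a \emph{linear} Lyapunov function. No Nussbaum lemma is quoted, and no output is differentiated.
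\item We settle the hypothesis that the theorem needs. In \cite{tang} the storage functions are only assumed nonnegative, but the proof infers bounded states from bounded storage. Without this inference the statement is false. We obtain the full conclusion whenever the inference is valid, in particular for radially unbounded storage functions.
\item With the same proviso, we derive the other three results of \cite{tang} in a few lines, without their symmetry or balance assumptions. The leader-following results become special cases of the leaderless one.
\end{itemize}

Sections 2 and 3 contain the tools and the problem. The proofs are in Section 4, the examples and the counterexample in Section 5, and a summary in Section 6.

Notations: $\|\cdot\|$ is the Euclidean norm, $\mathbf{1}$ is the vector of ones, and $\mathrm{col}(\cdot)$ stacks its arguments in a column. A function $V$ is radially unbounded if $V(x)\to\infty$ as $\|x\|\to\infty$. Every solution of a differential equation is taken on its maximal forward interval $[0,t_f)$.

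\section{Preliminaries}

We need some graph terminology and one textbook fact on differential equations.

A weighted digraph on the nodes $1,\dots,N$ is given by numbers $a_{ij}\geq0$ with $a_{ii}=0$, where $a_{ij}>0$ means that there is an edge from $j$ to $i$. It is undirected if $a_{ij}=a_{ji}$ for all $i,j$, and balanced if $\sum_j a_{ij}=\sum_j a_{ji}$ for all $i$. It is strongly connected if a directed path leads from every node to every other, and weakly connected if this holds when directions are ignored. For undirected graphs the two notions coincide and we say connected. The Laplacian $L$ is defined by $(Ly)_i=\sum_j a_{ij}(y_i-y_j)$.

The following is a weak form of LaSalle's invariance principle (\cite[Theorems 3.3 and 4.4]{khalil}). The function $U$ need not be positive or radially unbounded. We recall the standard proof for completeness.

\begin{lemma}\label{lem:lasalle}
Let $G:\mathbb{R}^m\to\mathbb{R}^m$ be locally Lipschitz, and let $U$ be a $C^1$ function with $\dot U:=\nabla U^\top G\geq0$ on $\mathbb{R}^m$. Then every bounded solution of $\dot z=G(z)$ has $t_f=\infty$ and satisfies $\dot U(z(t))\to0$ as $t\to\infty$.
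\end{lemma}

\begin{pf}
A bounded solution exists for all $t\geq0$, and $U(z(t))$ increases to a finite limit $c$. Suppose $z(t_n)\to q$ with $t_n\to\infty$, and let $\zeta$ be the solution starting at $q$. Continuous dependence on initial data gives $U(\zeta(s))=\lim_n U(z(t_n+s))=c$ for small $s\geq0$, so $\dot U(q)=0$. The continuous function $\dot U$ thus vanishes at every limit point of the bounded curve $z$, and the claim follows.
\end{pf}

\section{Problem Formulation}

The setting is that of \cite{tang}. There are $N$ agents
\begin{align}\label{sys}
\dot x_i=f_i(x_i,u_i),\quad y_i=h_i(x_i),\quad i=1,\dots,N,
\end{align}
with $x_i\in\mathbb{R}^{n_i}$, $u_i,y_i\in\mathbb{R}$, and $f_i,h_i$ locally Lipschitz. Each agent is passive up to an unknown factor: there are a $C^1$ storage function $V_i\geq0$, a function $W_i\geq0$ and a constant $b_i\neq0$ such that, for all $x_i$ and $u_i$,
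\begin{align}\label{passive}
\dot V_i=\nabla V_i(x_i)^\top f_i(x_i,u_i)\leq -W_i(x_i)+b_iu_iy_i .
\end{align}
The signs of the $b_i$ are unknown and may differ. The protocol is
\begin{align}\label{ctr}
u_i=-\mathcal{N}(k_i)\xi_i,\quad \dot k_i=y_i\xi_i,\quad \xi_i=\sum_{j=1}^N a_{ij}(y_i-y_j),
\end{align}
with $\mathcal{N}(s)=s^2\sin s$. The closed loop is an autonomous, locally Lipschitz system in $x=\mathrm{col}(x_1,\dots,x_N)$ and $k=\mathrm{col}(k_1,\dots,k_N)$.

A solution \emph{achieves output consensus} if $t_f=\infty$, all $x_i$, $k_i$ and $u_i$ are bounded, and $y_i-y_j\to0$ as $t\to\infty$ for all $i,j$. Boundedness is part of the control objective in \cite{tang} as well.

\begin{remark}\label{rem:proviso}
Theorem 1 of \cite{tang} asserts output consensus on every connected undirected graph. At the end of Step 1, its proof passes from a bound on $V_i(x_i)$ to a bound on $x_i$. This is valid for radially unbounded $V_i$, but not for every $V_i\geq0$, and Example~3 below refutes the literal statement. We therefore keep exactly the hypotheses of \cite{tang} and display this passage in the theorem. Nothing is lost: a solution for which the passage fails is unbounded, so the conclusion of \cite{tang} is false for it.
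\end{remark}

\section{Main Results}

We begin with undirected graphs, and then deduce the results for digraphs and for a leader.

\begin{theorem}\label{thm:main}
Let the agents \eqref{sys} satisfy \eqref{passive}, and let the graph be undirected and connected. Under the protocol \eqref{ctr}, the following hold for every initial value of $(x,k)$.
\begin{itemize}
\item[(i)] All $k_i$ and $V_i(x_i)$ are bounded on $[0,t_f)$.
\item[(ii)] If $x$ is bounded on $[0,t_f)$, then the solution achieves output consensus.
\end{itemize}
In particular, if the $V_i$ are radially unbounded, every solution achieves output consensus.
\end{theorem}

\begin{pf}
Let $F(s)=(2-s^2)\cos s+2s\sin s$, so that $F'=\mathcal{N}$, and put $E_i=V_i(x_i)+b_iF(k_i)$. By \eqref{passive} and \eqref{ctr}, $\dot E_i\leq b_iu_iy_i+b_i\mathcal{N}(k_i)y_i\xi_i=0$. Hence
\begin{align}\label{energy}
0\leq V_i(x_i(t))\leq E_i(0)-b_iF(k_i(t)),\quad 0\leq t<t_f .
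\end{align}
Since $F(\pm n\pi)=(-1)^n(2-n^2\pi^2)$ and $b_i\neq0$, some integer $n>|k_i(0)|/\pi$ has $b_iF(\pm n\pi)>E_i(0)$. By \eqref{energy}, the continuous function $k_i$ never takes the values $\pm n\pi$, so it stays between them. Then \eqref{energy} bounds $V_i(x_i)$, which proves (i).

For (ii), the solution $(x,k)$ is now bounded, and so are the inputs. Since $a_{ij}=a_{ji}$, the function $U=k_1+\dots+k_N$ satisfies
\begin{align}\label{sum}
\dot U=\sum_{i,j}a_{ij}\,y_i(y_i-y_j)=\sum_{i<j}a_{ij}(y_i-y_j)^2\geq0 .
\end{align}
Lemma \ref{lem:lasalle} gives $t_f=\infty$ and $\dot U\to0$. Thus $y_i-y_j\to0$ along every edge, and by connectedness for all $i,j$.
\end{pf}

\begin{remark}
Inequality \eqref{energy} and the identity $\dot U=y^\top Ly$ are taken from \cite{tang}. Integrating the energy balance against the gain goes back to \cite{nussbaum,willems}, and doing so for each subsystem separately to \cite{ye,peng}. Trapping a variable between levels that it cannot cross is familiar from nonlinear PI control; see \cite{ortega,psillakis} and \cite[Lemma~2]{wang}. Invariance principles have been used for adaptive stabilizers of a single plant, for instance in \cite{ryan}. What we add is the observation that, combined as above, these ideas replace all the remaining analysis in \cite{tang}.
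\end{remark}

\begin{remark}
The savings are as follows. One integer $n$ bounds $k_i$ from both sides, for either sign of $b_i$. This replaces the two arguments by contradiction, the crossing times and the case distinctions. Barbalat's lemma is traded for Lemma \ref{lem:lasalle}, whose hypotheses are already at hand. So no bounds on $\dot x_i$, $\dot y_i$, $\dot\xi_i$ or $\ddot k_i$ are needed, and there is no uniform continuity or integrability to check. This also avoids two points at which \cite{tang} needs a small repair: it uses $\dot y_i$ although $h_i$ is only locally Lipschitz, and $k_i(\infty)$ although $k_i$ is only known to be bounded.
\end{remark}

The proof of (i) used nothing about the graph. To treat digraphs, it is therefore enough to put weights in the sum $U$. The weights and the resulting identity are standard; see \cite{chopra,zhang} and \cite[Lemma~4]{wang}.

\begin{corollary}\label{cor:digraph}
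Theorem \ref{thm:main} remains true if the graph is a balanced and weakly connected digraph, or any strongly connected digraph.
\end{corollary}

\begin{pf}
There is a vector $p$ with positive entries and $p^\top L=0$. In the balanced case take $p=\mathbf{1}$. In the strongly connected case, $I-\varepsilon L$ is an irreducible stochastic matrix for small $\varepsilon>0$, and by the Perron--Frobenius theorem such a matrix has a positive left eigenvector with eigenvalue $1$.

Put $U=\sum_i p_ik_i$. From $2y_i(y_i-y_j)=(y_i-y_j)^2+(y_i^2-y_j^2)$ we get
\begin{align*}
2\dot U=\sum_{i,j}p_ia_{ij}(y_i-y_j)^2+p^\top L\,\mathrm{col}(y_1^2,\dots,y_N^2)=\sum_{i,j}p_ia_{ij}(y_i-y_j)^2 .
\end{align*}
With this identity in place of \eqref{sum}, the proof of Theorem \ref{thm:main} applies unchanged.
\end{pf}

In the leader-following problem of \cite{tang} there is an extra node $0$ with $\dot x_0=0$, $y_0=x_0$ and $x_0(0)=0$, so that $y_0\equiv0$. The followers use \eqref{ctr} with
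\begin{align}\label{xileader}
\xi_i=\sum_{j=0}^N a_{ij}(y_i-y_j),
\end{align}
where $a_{i0}\geq0$ is the weight of the edge from the leader to agent $i$. No new analysis is required, because a system with zero output is itself passive.

\begin{theorem}\label{thm:leader}
Let the followers \eqref{sys} satisfy \eqref{passive} and use \eqref{ctr} with \eqref{xileader} and $y_0\equiv0$. Suppose that a directed path leads from the leader to every follower. Then along every solution all $k_i$ and $V_i(x_i)$ are bounded. If $x$ is bounded, as it is when the $V_i$ are radially unbounded, then $t_f=\infty$, the inputs are bounded, and $y_i\to0$ for all $i$.
\end{theorem}

\begin{pf}
Regard node $0$ as an agent with $f_0\equiv0$ and $h_0\equiv0$. It satisfies \eqref{passive} with $V_0=x_0^2$, $W_0=0$ and $b_0=1$. Give it the protocol \eqref{ctr} with fictitious weights $a_{0j}=1$ for $j=1,\dots,N$. Then $x_0$ and $k_0$ are constant, and the followers' equations do not change. The enlarged digraph is strongly connected, so Corollary \ref{cor:digraph} applies, and $y_i-y_0=y_i$.
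\end{pf}

\begin{remark}
With the proviso of Remark \ref{rem:proviso}, Corollary \ref{cor:digraph} contains Corollary~1 of \cite{tang}. Likewise, Theorem \ref{thm:leader} contains Theorem~2 and Corollary~2 of \cite{tang}, which also require the followers' subgraph to be connected and either undirected or balanced.
\end{remark}

\section{Examples}

The first two examples verify the boundedness proviso for concrete agents. The third shows that it cannot be omitted.

\medskip\noindent\emph{Example 1.} Take $V=\frac12\|x\|^2$. The integrator $\dot x=bu$, $y=x$ and the oscillator $\dot x_1=x_2$, $\dot x_2=-x_1+bu$, $y=x_2$ both give $\dot V=buy$. The controlled Lorenz system simulated in \cite{tang},
\begin{align*}
\dot x_1=x_2-x_1,\quad \dot x_2=x_1-x_2-x_1x_3+bu,\quad \dot x_3=x_1x_2-x_3,\quad y=x_2,
\end{align*}
gives $\dot V=-(x_1-x_2)^2-x_3^2+buy$. Since $V$ is radially unbounded, any mixture of these agents with $b_i\neq0$ achieves output consensus on any strongly connected digraph, from every initial state.

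\medskip\noindent\emph{Example 2.} Semidefinite storage functions can also be handled. Suppose that all agents are linear, $\dot x_i=A_ix_i+B_iu_i$, $y_i=C_ix_i$, with $(C_i,A_i)$ detectable. Let \eqref{passive} hold with $V_i=\frac12x_i^\top P_ix_i$, where $P_i$ is symmetric and positive semidefinite. As $u_i$ is arbitrary in \eqref{passive}, we have $b_iy_i=B_i^\top P_ix_i$, and the Cauchy--Schwarz inequality gives $b_i^2y_i^2\leq 2(B_i^\top P_iB_i)V_i$. By part (i) of Theorem \ref{thm:main}, all outputs and hence all inputs are bounded. Choose $K_i$ so that $A_i-K_iC_i$ is Hurwitz. Then
\begin{align*}
\dot x_i=(A_i-K_iC_i)x_i+K_iy_i+B_iu_i
\end{align*}
shows that $x_i$ is bounded. So every solution achieves output consensus on any strongly connected digraph.

\medskip\noindent\emph{Example 3.} With only $V_i\geq0$, the outputs may fail to agree even along a solution that exists for all time. Let $\varphi$ be smooth and supported in $[-1,1]$, with $\varphi(0)=1$, and put $g(s)=\sum_{n\geq1}\varphi(4^n(s-n))$. Then $g$ is smooth and square integrable, $g(0)=0$, and $g(n)=1$ for all integers $n\geq1$. Join the two agents
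\begin{align*}
\dot s_i=s_i,\quad \dot w_i=g(s_i)u_i,\quad y_i=g(s_i)w_i,\quad i=1,2,
\end{align*}
by $a_{12}=a_{21}=1$. With $V_i=\frac12w_i^2$ we have $\dot V_i=u_iy_i$, so all hypotheses stated in \cite{tang} hold.

Start from $s_1=w_1=1$ and $s_2=w_2=0$, with arbitrary $k_1(0)$ and $k_2(0)$. Agent 2 stays at rest with $y_2\equiv0$, while $s_1(t)=e^t$ and
\begin{align*}
w_1(t)=\exp\Big(-\int_0^t\mathcal{N}(k_1(\tau))\,g(e^\tau)^2\,\mathrm{d}\tau\Big).
\end{align*}
By part (i) of Theorem \ref{thm:main}, $k_1$ and $w_1$ are bounded, so $t_f=\infty$. Since $\int_0^\infty g(e^\tau)^2\,\mathrm{d}\tau\leq\int_1^\infty g(s)^2\,\mathrm{d}s<\infty$, the function $w_1$ tends to a positive limit. At the times $t=\ln n$ we have $y_1-y_2=w_1$. Hence $y_1-y_2$ does not tend to $0$, however the controller is initialized.

\section{Conclusions}

Tang's consensus theorem follows from two monotone quantities. The function $V_i+b_iF(k_i)$ does not increase, which confines the $i$th gain. The sum of the gains does not decrease, and LaSalle's principle turns this into agreement along every solution with bounded states. That proviso is automatic for radially unbounded storage functions and cannot be dropped in general. Under it, the same argument handles strongly connected digraphs, and a zero-output leader with a directed path to every follower.

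\begin{thebibliography}{99}

\bibitem{chen} W. Chen, X. Li, W. Ren and C. Wen, Adaptive consensus of multi-agent systems with unknown identical control directions based on a novel Nussbaum-type function, \emph{IEEE Trans. Automat. Control} 59 (2014), 1887--1892.

\bibitem{chopra} N. Chopra, Output synchronization on strongly connected graphs, \emph{IEEE Trans. Automat. Control} 57 (2012), 2896--2901.

\bibitem{chopraspong} N. Chopra and M. W. Spong, Passivity-based control of multi-agent systems, in \emph{Advances in Robot Control}, Springer, 2006, 107--134.

\bibitem{khalil} H. K. Khalil, \emph{Nonlinear Systems}, 3rd ed., Prentice Hall, 2002.

\bibitem{nussbaum} R. D. Nussbaum, Some remarks on a conjecture in parameter adaptive control, \emph{Systems Control Lett.} 3 (1983), 243--246.

\bibitem{olfati} R. Olfati-Saber, J. A. Fax and R. M. Murray, Consensus and cooperation in networked multi-agent systems, \emph{Proc. IEEE} 95 (2007), 215--233.

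\bibitem{ortega} R. Ortega, A. Astolfi and N. Barabanov, Nonlinear PI control of uncertain systems: an alternative to parameter adaptation, \emph{Systems Control Lett.} 47 (2002), 259--278.

\bibitem{peng} J. Peng and X. Ye, Cooperative control of multiple heterogeneous agents with unknown high-frequency-gain signs, \emph{Systems Control Lett.} 68 (2014), 51--56.

\bibitem{psillakis} H. E. Psillakis, Consensus in networks of agents with unknown high-frequency gain signs and switching topology, \emph{IEEE Trans. Automat. Control} 62 (2017), 3993--3998.

\bibitem{psillakisPI} H. E. Psillakis, PI consensus error transformation for adaptive cooperative control of nonlinear multi-agent systems, arXiv:1803.09362, 2018.

\bibitem{ryan} E. P. Ryan, An integral invariance principle for differential inclusions with applications in adaptive control, \emph{SIAM J. Control Optim.} 36 (1998), 960--980.

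\bibitem{tang} Y. Tang, Output consensus of nonlinear multi-agent systems with unknown control directions, \emph{Kybernetika} 51 (2015), 335--346; arXiv:1508.03177.

\bibitem{wang} Q. Wang, H. E. Psillakis and C. Sun, Cooperative control of multiple agents with unknown high-frequency gain signs under unbalanced and switching topologies, arXiv:1805.02932, 2018.

\bibitem{willems} J. C. Willems and C. I. Byrnes, Global adaptive stabilization in the absence of information on the sign of the high frequency gain, in \emph{Analysis and Optimization of Systems}, Springer, 1984, 49--57.

\bibitem{ye} X. Ye, Decentralized adaptive regulation with unknown high-frequency-gain signs, \emph{IEEE Trans. Automat. Control} 44 (1999), 2072--2076.

\bibitem{yejiang} X. Ye and J. Jiang, Adaptive nonlinear design without a priori knowledge of control directions, \emph{IEEE Trans. Automat. Control} 43 (1998), 1617--1621.

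\bibitem{zhang} H. Zhang, F. L. Lewis and Z. Qu, Lyapunov, adaptive, and optimal design techniques for cooperative systems on directed communication graphs, \emph{IEEE Trans. Ind. Electron.} 59 (2012), 3026--3041.

\end{thebibliography}

\end{document}
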